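\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\BB{\mathbb B}
\def\K{\mathcal K}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Linear Rate of Preconditioned Distributed Learning\\ and of Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Distributed optimizers use local computation and preconditioning to cope with heterogeneous, ill-conditioned data. This paper determines how fast they can converge. Let $m\geq2$ clients hold smooth, strongly convex losses with condition number $\kappa$ in dimension $d$. In each round, a client may adaptively make polynomially many gradient evaluations or exact preconditioned proximal steps, and may send a message of any size. We prove that every randomized algorithm needs $\Omega(\min\{\sqrt\kappa,\sqrt{d/\log d}\}\log(1/\eps))$ rounds to reach an accuracy $\eps\geq e^{-\sqrt d}$. An ADMM-type method preconditioned by local covariances, together with accelerated gradient descent, matches this bound up to logarithmic factors for any fixed number of clients. Thus preconditioning improves the worst-case rate only when $\kappa$ is larger than about $d$. A related construction shows that any algorithm that accesses a convex set through a $\nu$-self-concordant barrier and all its derivatives needs $\Omega(\sqrt\nu\log(1/\eps)/\log\nu)$ iterations. Hence the iteration bound of Nesterov and Nemirovski for interior-point methods is optimal up to a factor $\log\nu$.
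\end{abstract}

\section{Introduction}

Large models are trained on data held by several clients, whose distributions may have little in common. Synchronization is expensive, so optimizers do more work between synchronizations: they take many local steps, solve local sub-problems, and build preconditioners. A recent example is PISA, due to Zhou, Wang, Luo, Zhu and Li \cite{pisa}. It is a consensus alternating direction method of multipliers (ADMM) that accepts Hessians, second moments or orthogonalized momentum as preconditioners. Its authors report a linear rate $O(\gamma^T)$ that requires no bound on the heterogeneity.

This raises a basic question. \emph{If arbitrary preconditioning and extensive local computation are allowed, what is the best rate $\gamma$ that can be guaranteed on heterogeneous data?} We first review why existing results do not answer it.

\subsection{Gradient-based and ADMM-based algorithms}

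For smooth, strongly convex losses, accelerated gradient descent needs $O(\sqrt\kappa\log(\kappa/\eps))$ rounds \cite{nesterov}, and tuned ADMM has a rate of the same order \cite{giselsson}. Arjevani and Shamir \cite{arjevani} proved a corresponding lower bound under a structural assumption on the local updates. Their instance is quadratic, so one exchange of Hessians solves it. The algorithm-independent bound of Patel et al.\ \cite{patel} assumes that the algorithm is zero-respecting.

Random rotations remove such assumptions \cite{ws,graph}. Those arguments take the dimension larger than the total number of oracle calls. A single Hessian costs $d$ gradients, so they do not cover methods that form one.

Lower bounds that allow more than $d$ calls are known in parallel optimization, where all calls of a round are chosen in advance. For non-smooth functions, Nemirovski \cite{nem94} proved that $\widetilde\Omega(d^{1/3})$ rounds are needed, and Bubeck et al.\ \cite{wall} improved this to $\widetilde\Omega(\sqrt d)$. These bounds do not permit adaptive local computation, on which ADMM relies.

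\subsection{Newton-based and interior-point algorithms}

With enough preconditioning, the rate no longer depends on $\kappa$. Cutting-plane methods need $O(d)$ rounds per digit of accuracy. Interior-point methods need $O(\sqrt\nu)$ Newton steps per digit when given a $\nu$-self-concordant barrier, and every convex body has a barrier with $\nu=O(d)$ \cite{nn,entropic}.

Whether the factor $\sqrt\nu$ is necessary is a long-standing question. Lower bounds are known for particular families, such as long-step primal-dual methods \cite{toddye}, methods that follow the central path \cite{deza,agv}, and short-step methods \cite{nt}. We are not aware of an earlier bound of order $\sqrt\nu$ for arbitrary algorithms that query a barrier.

\subsection{Contributions}

We obtain three results. The first two are compared with earlier bounds in Table~\ref{tab}.

\textit{$a)$ A lower bound for all preconditioned methods.} Theorem~\ref{thm:lower} shows that no algorithm reduces the error faster than the rate $1-\widetilde O(1/\min\{\sqrt\kappa,\sqrt d\})$. Messages are unlimited, the algorithm may be randomized, and every local sub-problem may be solved exactly with any convex proximal term. The number of local steps enters only through its logarithm.

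\textit{$b)$ A matching algorithm.} Theorem~\ref{thm:upper} gives an ADMM-type method with rate $1-\Omega(1/\sqrt{md})$, whatever the conditioning and heterogeneity. Its analysis combines known interior-point tools. Its role is to show that the lower bound is sharp for fixed $m$.

\textit{$c)$ Optimality of interior-point methods.} Theorem~\ref{thm:ipm} proves that $\Omega(\sqrt\nu\log(1/\eps)/\log\nu)$ iterations are necessary in the barrier oracle model. The algorithm receives exact derivatives of every order and need not follow any path.

\begin{table}[h]
\centering\small
\caption{Bounds on the number of rounds. Logarithmic factors in $d$, $m$ and $\kappa$ are omitted.}\label{tab}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline\hline
Refs. & Algorithms covered & Rounds\\ \hline
\multicolumn{3}{c}{Lower bounds}\\ \hline
\cite{arjevani} & structured local updates & $\sqrt\kappa\log(1/\eps)$\\
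\cite{ws} & fewer than $d$ calls in total & $\sqrt\kappa\log(1/\eps)$\\
\cite{wall} & $\mathrm{poly}(d)$ non-adaptive calls per round (non-smooth loss) & $\min\{\eps^{-2},\sqrt d\}$\\
Theorem~\ref{thm:lower} & $\mathrm{poly}(d)$ adaptive calls per round & $\min\{\sqrt\kappa,\sqrt d\}\log(1/\eps)$\\ \hline
\multicolumn{3}{c}{Upper bounds}\\ \hline
\cite{nesterov} & accelerated gradient descent & $\sqrt\kappa\log(1/\eps)$\\
Theorem~\ref{thm:upper} & Algorithm~\ref{alg} & $\sqrt{md}\log(1/\eps)$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Organization and Notation}

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:conv} states its rate and the matching lower bound, and Section~\ref{sec:ipm} treats barrier preconditioners. The proofs are in Appendix~\ref{app}.

We write $[m]:=\{1,\ldots,m\}$. The Euclidean norm is $\|\cdot\|$, and $\|w\|_Q^2:=\ip{w}{Qw}$. The ball of radius $R$ around the origin is $\BB$. The letters $c$ and $C$ without subscripts denote positive universal constants whose values may change from line to line.

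\section{Covariance-Preconditioned ADMM}\label{sec:model}

\subsection{Model description}

Client $i\in[m]$ holds a loss $F_i$, and the task is
\begin{equation}\label{prob}
\min_{w\in\R^d}F(w):=\frac1m\sum_{i=1}^mF_i(w).
\end{equation}
No relation between the losses is assumed.

\begin{assumption}\label{ass}
Each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The minimizer $w^*$ of $F$ satisfies $\|w^*\|\leq R$. We write $\kappa:=L/\mu$.
\end{assumption}

A lower bound under this assumption also holds for every larger class, including non-convex losses with locally Lipschitz gradients.

\subsection{Main model}

In a \emph{local call}, client $i$ chooses a closed proper convex function $r$ and receives
\begin{equation}\label{call}
p=\arg\min_w\{F_i(w)+r(w)\},\qquad F_i(p),\qquad \nabla F_i(p).
\end{equation}
If $r$ is the indicator of a point, this is a gradient evaluation. If $r(w)=\ip{\pi}{w}+\frac12\|w-\bar w\|_Q^2$, it is an exact ADMM sub-problem with preconditioner $Q$.

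A \emph{$(T,K)$-algorithm} runs for $T$ rounds. In each round, every client makes at most $K$ local calls. A call may depend on a shared random seed, on all answers from previous rounds, and on the client's own earlier answers in the current round. At the end of a round, all answers are given to all clients. The output $\widehat w$ is any measurable function of the seed and the answers.

This model contains local gradient methods, inexact and exact ADMM, and quasi-Newton methods. With $K>d$, it also contains Newton-type methods that form Hessians by finite differences.

\subsection{The algorithmic design}

In consensus ADMM, client $i$ minimizes $F_i(w)+\ip{\pi_i}{w}$ plus a quadratic penalty. We replace the penalty by entropy. For an inverse temperature $\beta>0$, consider the density
\begin{equation}\label{gibbs}
\propto\ \exp\big(-\beta(F_i(w)+\ip{\pi_i}{w})\big),\qquad w\in\BB,
\end{equation}
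with mean $\bar w_i$ and covariance $\bar C_i$. The mean serves as the local iterate, and the inverse covariance as the preconditioner. It suffices to have estimates $w_i$ and $C_i$ with
\begin{equation}\label{acc}
\|w_i-\bar w_i\|_{\bar C_i^{-1}}\leq\frac{0.01}{\sqrt m},\qquad 0.99\,\bar C_i\preceq C_i\preceq1.01\,\bar C_i .
\end{equation}

\begin{algorithm}[h]
Choose $\pi_i^0$ with $\sum_i\pi_i^0=0$, and $\Delta>0$ such that each $F_i+\ip{\pi_i^0}{\cdot}$ varies by at most $\Delta$ on $\BB$.

Set $\beta_0=1/(20\sqrt m\Delta)$, $\delta=1/(100\sqrt{m(d+1)})$ and $\gamma=1/(1+\delta)$.

\For{$\ell=0,1,2,\ldots$}{
Each client samples from \eqref{gibbs} with $(\pi_i^\ell,\beta_\ell)$ to obtain $(w_i^\ell,C_i^\ell)$ satisfying \eqref{acc}, and sets $Q_i^\ell=(\beta_\ell C_i^\ell)^{-1}$. Then
\[
w^\ell=\Big(\sum_iQ_i^\ell\Big)^{-1}\sum_iQ_i^\ell w_i^\ell,\qquad
\pi_i^{\ell+1}=\pi_i^\ell+Q_i^\ell(w_i^\ell-w^\ell),\qquad
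\beta_{\ell+1}=\beta_\ell/\gamma .
\]}
\caption{Covariance-preconditioned ADMM.}\label{alg}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} is dual path-following for the entropic barrier of Bubeck and Eldan \cite{entropic}. The link between this barrier and sampling is due to Abernethy and Hazan \cite{ah}, and a sampling-based interior-point method was analyzed in \cite{bdk}. Dual decomposition with barriers appears in \cite{necoara}.
\end{remark}

\section{Convergence and Optimality}\label{sec:conv}

\subsection{Convergence analysis}

The rate of Algorithm~\ref{alg} requires only convexity.

\begin{theorem}\label{thm:upper}
Let each $F_i$ be convex and continuous on $\BB$. Then the following statements hold.
\begin{itemize}[leftmargin=17pt]
\item[1)] If \eqref{acc} holds at every iteration, then for every $\ell\geq0$,
\[
F(w^\ell)-\min_{\BB}F\leq40\sqrt m\,(d+1)\Delta\,\gamma^\ell .
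\]
\item[2)] With $\mathrm{poly}(d,m,T)$ function evaluations per client and round, \eqref{acc} holds for the first $T$ iterations with probability at least $0.99$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Under Assumption~\ref{ass}, one preliminary round provides $\pi_i^0=\nabla F(0)-\nabla F_i(0)$. The gradient of $F_i+\ip{\pi_i^0}{\cdot}$ then has norm at most $2LR$ on $\BB$. So we may take $\Delta=4LR^2$, however heterogeneous the losses are.

\subsection{Complexity analysis}

Our first main result applies to every algorithm in the model.

\begin{theorem}\label{thm:lower}
Let $m\geq2$, $K\geq1$ and $T\leq d/4$, and suppose that
\[
k:=\left\lfloor\frac1{20}\min\left\{\sqrt\kappa,\ \sqrt{\frac{d}{\log(mKd)}}\right\}\right\rfloor\geq2 .
\]
For every $(T,K)$-algorithm, there are losses satisfying Assumption~\ref{ass} such that, with probability at least $1-1/d$,
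\[
\|\widehat w-w^*\|\geq\frac R2\Big(1-\frac1k\Big)^T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Strong convexity gives corresponding lower bounds on $F(\widehat w)-F(w^*)$ and $\|\nabla F(\widehat w)\|^2$.

In the hard instance, the solution is a decaying sum of hidden orthonormal vectors. Each loss is a smoothed maximum of partial sums of an alternating series in these directions. One client holds the partial sums of even length, and the other those of odd length. Each partial sum carries a ``wall'', in the spirit of \cite{wall}, which conceals all longer partial sums. A client therefore sees a function that is rotationally symmetric in the undiscovered directions, and adaptive local search does not reveal them. Each round uncovers at most one new vector.

\begin{corollary}\label{cor}
Fix $m\geq2$, and let $K$ be a sufficiently large fixed power of $d$. Let $d$ be large, $\kappa\geq1600$ and $e^{-\sqrt d}\leq\eps\leq1/(\kappa d)$. Let $T^*$ be the least $T$ for which some $(T,K)$-algorithm guarantees $\|\widehat w-w^*\|\leq\eps R$ with probability $2/3$ under Assumption~\ref{ass}. Then
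\[
T^*=\Omega\Big(\min\big\{\sqrt\kappa,\sqrt{d/\log d}\big\}\log\frac1\eps\Big)
\quad\text{and}\quad
T^*=O\Big(\min\big\{\sqrt\kappa,\sqrt d\big\}\log\frac1\eps\Big).
\]
\end{corollary}

\begin{proof}
Since $1-1/k\geq e^{-2/k}$, Theorem~\ref{thm:lower} gives $T^*\geq\min\{d/4,\frac k2\log\frac1{2\eps}\}$. The second term is the smaller one, because $k\leq\sqrt d/20$ and $\log(1/\eps)\leq\sqrt d$. For the upper bound, use accelerated gradient descent if $\kappa\leq d$. Otherwise use Theorem~\ref{thm:upper} and $\|w-w^*\|^2\leq2(F(w)-F(w^*))/\mu$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} is consistent with the convergence of PISA to its own limit at a rate $\gamma$ chosen by the user. That rate comes from penalties $\sigma^\ell=\sigma^0\gamma^{-\ell}$, which make the steps summable. Stationarity of the limit is stated in \cite{pisa} under the condition $(1-\gamma)/(1-\gamma^T)\to0$, which no fixed $\gamma<1$ satisfies.

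For fixed $\gamma$, the limit need not be stationary. Take one client, $F(w)=(w-1)^2/2$, exact gradients $g^\ell$, and zero preconditioner and regularizer. PISA becomes $w^{\ell+1}=w^\ell-(2g^\ell-g^{\ell-1})/\sigma^\ell$, with $w^1=0$ and $g^0=0$. If $\sigma^0\geq9/(1-\gamma)$, induction gives $|w^\ell|\leq1/2$ for all $\ell$.
\end{remark}

\section{Preconditioning by Self-Concordant Barriers}\label{sec:ipm}

The most successful second-order preconditioners are Hessians of barriers. Let $\K$ be a bounded open convex set. A smooth convex function $\psi$ on $\K$ is a \emph{$\nu$-self-concordant barrier} if it tends to infinity at the boundary and its derivatives along every line satisfy
\[
|\psi'''|\leq2(\psi'')^{3/2},\qquad(\psi')^2\leq\nu\psi''.
\]
Let $z_0$ be the minimizer of $\psi$, and let $h$ be a linear objective. A point $z\in\K$ is an \emph{$\eps$-solution} if
\[
h(z)-\inf_\K h\leq\eps\big(h(z_0)-\inf_\K h\big).
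\]
Starting from $z_0$, path-following finds one in $O(\sqrt\nu\log(\nu/\eps))$ Newton steps, in any dimension \cite{nn}.

A \emph{barrier algorithm} is given $\nu$, $h$ and $z_0$, and may be randomized. In each iteration it submits up to $K$ points simultaneously. For a point of $\K$, it receives the exact value and all derivatives of $\psi$. For any other point, it receives the answer ``outside''.

\begin{theorem}\label{thm:ipm}
Let $\nu\geq C$, $K\geq1$ and $e^{-\sqrt\nu}\leq\eps\leq\nu^{-10}$. For every barrier algorithm that uses fewer than
\[
c\,\sqrt\nu\ \frac{\log(1/\eps)}{\log\nu}
\]
iterations, there is a $\nu$-self-concordant barrier in dimension $O(\nu^{5/2}\log(\nu K))$ on which the algorithm fails to output an $\eps$-solution with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:ipm}. It uses chains of $k$ hidden coordinates, as in \cite{nem94}. Each coordinate must travel a distance $k$. To conceal the coordinates, the barrier must be an isotropic quadratic while they are small. If it remained quadratic, its parameter would be of order $k^3$. We let it grow only linearly in each hidden coordinate away from zero, which lowers the parameter to order $k^2$. We then place many chains at separated scales, so that only one of them at a time contributes this amount.

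\section{Conclusion}

For a fixed number of heterogeneous clients with polynomial local work, the best linear rate is $1-\widetilde\Theta(1/\min\{\sqrt\kappa,\sqrt d\})$. Accelerated gradient descent attains it for $\kappa\leq d$, and covariance preconditioning attains it beyond that point. In the barrier oracle model, classical path-following is optimal up to a factor $\log\nu$.

Both lower bounds concern oracle access and accuracies down to $e^{-\sqrt d}$ or $e^{-\sqrt\nu}$. They do not exclude faster methods for explicitly given problems, such as linear programs. We also leave open whether the factor $\sqrt m$ in the rate of Algorithm~\ref{alg} can be removed.

\appendix\section{Appendix: Proofs}\label{app}

\subsection{Useful facts}

These published facts are needed only for Theorem~\ref{thm:upper}. Let $Z$ have a log-concave density proportional to $e^{-V}$ on $\R^n$.
\begin{itemize}[leftmargin=28pt]
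\item[(F1)] Every centered linear functional $X$ of $Z$ satisfies $|\E X^3|\leq2(\E X^2)^{3/2}$ \cite{entropic} and $\E X^4\leq C(\E X^2)^2$ \cite{lv07}.
\item[(F2)] We have $\E V(Z)\leq\inf V+n$ and $\operatorname{Var}V(Z)\leq n$; see \cite{fmw}.
\item[(F3)] The support of $Z$ contains every $z$ with $\|z-\E Z\|_{\operatorname{Cov}(Z)^{-1}}<1/e$. Indeed, a standardized marginal has density at most $1$ and mass at least $1/e$ on each side of its mean \cite{lv07}.
\item[(F4)] Let $V$ be convex on a Euclidean ball and vary by at most $H\geq2$ there. One can sample from the density $\propto e^{-V}$ on that ball, within total variation $\eta$, using $\mathrm{poly}(n,\log H,1/\eta)$ evaluations of $V$. This is simulated annealing on the truncated epigraph \cite{kv,lv06}.
\item[(F5)] Let $\Lambda$ be self-concordant, with local norm $\|\cdot\|_p:=\|\cdot\|_{\nabla^2\Lambda(p)}$ and dual norm $\|\cdot\|_p^*$. If $r:=\|p^+-p\|_p<1$, then \cite{nn,nesterov}
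\[
\|\cdot\|_{p^+}\geq(1-r)\|\cdot\|_p,\qquad
\|\nabla\Lambda(p^+)-\nabla\Lambda(p)-\nabla^2\Lambda(p)(p^+-p)\|_p^*\leq\frac{r^2}{1-r}.
\]
\end{itemize}

\subsection{Key lemmas}

We construct the instance for Theorem~\ref{thm:lower}. Set
\[
n:=T+k+1,\qquad q:=1-\frac1k,\qquad\rho:=\frac1{4k},\qquad\tau:=\frac1{12k}.
\]
The hypotheses of the theorem give $n\leq d/2$. Let $e_1,\ldots,e_n\in\R^d$ be orthonormal. Write $x_j:=\ip{e_j}{x}$, $x_{\leq t}:=\sum_{j\leq t}x_je_j$ and $P_tx:=x-x_{\leq t}$.

Let $a_j:=q^j$ for $j<n$, and $a_n:=q^n/\sqrt{1+q^2}$. Backward induction on $t$ gives
\begin{equation}\label{alt}
\sum_{j=t+1}^n(-1)^{j-t-1}a_j^2=\frac{q^{2t+2}}{1+q^2},\qquad0\leq t<n .
\end{equation}
For $i\in\{1,2\}$ and $0\leq t\leq n$, define
\begin{gather*}
x^*:=\sum_{j=1}^na_je_j,\qquad
y^i:=\sum_{j=1}^n\big((-1)^{i+j}-\tau\big)a_je_j,\qquad
\omega_t:=2\rho\sum_{j=t+1}^nq^j,\\
G_t:=\{g\in\R^d:\ \|g\|\leq1,\ \ g_j=0\text{ for }j\leq t,\ \ |g_j|\leq\rho\text{ for }t<j\leq n\}.
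\end{gather*}
Let $I_1$ consist of $n$ and the even integers in $[0,n)$. Let $I_2$ consist of $n$ and the odd integers in $[0,n)$. The two losses are
\begin{equation}\label{loss}
f_i(x):=\max_{v\in Y_i}\Big\{\ip vx-\frac\tau2\|v\|^2\Big\}+\frac\tau2\|x\|^2,\qquad
Y_i:=\operatorname{conv}\bigcup_{t\in I_i}\big(y^i_{\leq t}+\omega_tG_t\big).
\end{equation}
The set $Y_i$ is compact, and the maximizer $v(x)$ is unique. The first term of $f_i$ is the conjugate of a $\tau$-strongly convex function. Hence $f_i$ is $\tau$-strongly convex, and its gradient $v(x)+\tau x$ is $(\tau^{-1}+\tau)$-Lipschitz. Its condition number is at most $144k^2+1$.

\begin{lemma}\label{lem:opt}
The minimizer of $f_1+f_2$ is $x^*$.
\end{lemma}

\begin{proof}
Since $y^1+y^2+2\tau x^*=0$, it suffices to show that $y^i$ is the maximizer in \eqref{loss} at $x^*$. Write $y:=y^i$ and $p:=x^*-\tau y$. We have $y\in Y_i$, because $n\in I_i$ and $\omega_n=0$. The optimality condition is $\ip p{v-y}\leq0$ for all $v\in Y_i$, which amounts to
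\begin{equation}\label{need}
\omega_t\ip gp\leq\sum_{j=t+1}^ny_jp_j\qquad\text{for all }t\in I_i\setminus\{n\}\text{ and }g\in G_t .
\end{equation}
Direct calculation gives $|y_j|\leq2q^j$, $|p_j|\leq2q^j$ and
\[
y_jp_j=\big((1+2\tau^2)(-1)^{i+j}-2\tau-\tau^3\big)a_j^2 .
\]
For $t\in I_i\setminus\{n\}$, we have $(-1)^{i+t+1}=1$. Also $\sum_{j>t}a_j^2\leq kq^{2t+2}$. By \eqref{alt},
\[
\sum_{j=t+1}^ny_jp_j\geq q^{2t+2}\Big(\frac12-3\tau k\Big)=\frac{q^{2t+2}}4 .
\]
Since $p$ lies in the span of the $e_j$, we have $\ip gp\leq\rho\sum_{j>t}|p_j|\leq\omega_t$. Finally, $\omega_t\leq2\rho kq^{t+1}=q^{t+1}/2$. This proves \eqref{need}.
\end{proof}

Fix $s\in I_i$ with $s<n$. For $t\leq s$, let $G_t^s$ be $G_t$ with the constraints for $j>s$ removed. Define $f_i^s$ as in \eqref{loss}, with $Y_i$ replaced by
\[
Y_i^s:=\operatorname{conv}\bigcup_{t\in I_i,\ t\leq s}\big(y^i_{\leq t}+\omega_tG_t^s\big).
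\]
The function $f_i^s$ depends only on $e_1,\ldots,e_s$. We call $x$ \emph{$s$-generic} if $|x_j|\leq\rho\|P_nx\|$ for all $s<j\leq n$.

\begin{lemma}\label{lem:hide}
If $x$ is $s$-generic, then $f_i(x)=f_i^s(x)$ and $\nabla f_i(x)=\nabla f_i^s(x)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}(e_1,\ldots,e_s,x)$. For $z\in E$, the vector $P_sz$ is a multiple of $P_sx$. Thus every $z\in E$ is $s$-generic. We claim that
\begin{equation}\label{proj}
\Pi Y_i\subseteq\Pi Y_i^s\subseteq Y_i\cap Y_i^s .
\end{equation}

For the second inclusion, take $t\leq s$ and $g\in G_t^s$. The vector $\Pi g$ has the same first $s$ coordinates as $g$, has norm at most $1$, and is $s$-generic. Hence $\Pi g\in G_t\subseteq G_t^s$. Since $\Pi y^i_{\leq t}=y^i_{\leq t}$, the inclusion follows.

For the first inclusion, we compare support functions in a direction $z\in E$. The pieces of $Y_i$ with $t\leq s$ lie in $Y_i^s$. For $t>s$ and $g\in G_t$,
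\[
\ip{y^i_{\leq t}+\omega_tg}{z}
\leq\ip{y^i_{\leq s}}z+\Big(2\rho\sum_{j=s+1}^tq^j+\omega_t\Big)\|P_sz\|
=\ip{y^i_{\leq s}}z+\omega_s\|P_sz\| .
\]
The right side is the support function of $y^i_{\leq s}+\omega_sG_s^s$. This set is part of $Y_i^s$ because $s\in I_i$. So \eqref{proj} holds.

Since $x\in E$, replacing $v$ by $\Pi v$ does not decrease $\ip vx-\frac\tau2\|v\|^2$. By \eqref{proj}, the maximizer over $\Pi Y_i^s$ is therefore also the maximizer over $Y_i$ and over $Y_i^s$. The values and gradients coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
1) Put $\theta_i:=-\beta\pi_i$ and $p:=(\theta_1,\ldots,\theta_m,\beta)$. The updates preserve $\sum_i\theta_i=0$. Define
\[
\Lambda(p):=\sum_{i=1}^m\log\int_{E_i}e^{\ip{\theta_i}w-\beta s}\,dw\,ds,\qquad
E_i:=\{(w,s):w\in\BB,\ s\geq F_i(w)\}.
\]
The $i$th integrand defines a log-concave vector $Z_i\in\R^{d+1}$ whose $w$-marginal is \eqref{gibbs}. The derivatives of $\Lambda$ are cumulants of these vectors. By (F1), $\Lambda$ is self-concordant on $\{\beta>0\}$. By (F2), $\|p\|_p^2\leq m(d+1)$.

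Let $\mathcal S:=\{(\xi_1,\ldots,\xi_m,0):\sum_i\xi_i=0\}$. The Newton direction $\bar\xi$ of $\Lambda$ in $\mathcal S$ minimizes
\[
\sum_i\Big(\ip{\bar w_i}{\xi_i}+\tfrac12\|\xi_i\|^2_{\bar C_i}\Big).
\]
Its norm $\lambda(p):=\|\bar\xi\|_p$ is the dual norm of $\nabla\Lambda(p)$ restricted to $\mathcal S$. We show by induction that $\lambda(p)\leq0.1$.

Initially, the ratio of the uniform density on $\BB$ to \eqref{gibbs} lies between $e^{-\beta_0\Delta}$ and $e^{\beta_0\Delta}$. The uniform distribution has mean zero. So the Cauchy--Schwarz inequality gives $\|\bar w_i\|_{\bar C_i^{-1}}\leq e^{\beta_0\Delta}-1\leq0.1/\sqrt m$, and hence $\lambda(p)\leq0.1$.

Suppose that the bound holds at iteration $\ell$. The vector $\xi$ with $\xi_i=(C_i^\ell)^{-1}(w^\ell-w_i^\ell)$ minimizes the same quadratic with the estimates in place of $(\bar w_i,\bar C_i)$. By \eqref{acc},
\[
\|\xi-\bar\xi\|_p\leq\frac{0.01+0.01\lambda(p)}{0.99}\leq0.012 .
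\]
The next point is $p^+=(1+\delta)(p+\xi)=p+\bar\xi+e$, where
\[
\|e\|_p\leq0.012+\delta\big(\sqrt{m(d+1)}+0.112\big)\leq0.03 .
\]
The functional $\nabla\Lambda(p)+\nabla^2\Lambda(p)\bar\xi$ vanishes on $\mathcal S$. Thus (F5), with $r\leq0.13$, gives
\[
\lambda(p^+)\leq\frac1{0.87}\Big(0.03+\frac{0.13^2}{0.87}\Big)<0.1 .
\]

The same estimates give $\|w^\ell-\bar w_i\|_{\bar C_i^{-1}}\leq1.01\cdot0.112+0.01<1/e$. Consider
\[
z_i:=\E Z_i+\operatorname{Cov}(Z_i)\big(\bar C_i^{-1}(w^\ell-\bar w_i),0\big).
\]
Its first component is $w^\ell$, and $\|z_i-\E Z_i\|_{\operatorname{Cov}(Z_i)^{-1}}<1/e$. So $z_i\in E_i$ by (F3). Apply (F2) to the linear function $V_i(w,s)=\beta s-\ip{\theta_i}w$ on $E_i$. For every $w\in\BB$,
\[
\beta F_i(w^\ell)-\ip{\theta_i}{w^\ell}\leq V_i(z_i)\leq\E V_i(Z_i)+\sqrt{d+1}\leq\beta F_i(w)-\ip{\theta_i}w+2(d+1).
\]
Averaging over $i$ gives $F(w^\ell)-F(w)\leq2(d+1)/\beta_\ell$, which is the claim.

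2) By (F1) and Chebyshev's inequality, $\mathrm{poly}(d,m,T)$ independent samples give \eqref{acc} with failure probability at most $1/(200mT)$. As long as \eqref{acc} has held, (F5) gives $\bar C_i\succeq c\,2^{-\ell}R^2d^{-1}I$. Since $\|\xi_i\|_{\bar C_i}\leq1$ at each step, the exponent in \eqref{gibbs} varies by at most $Cd\,2^{C\ell}$. By (F4), polynomially many evaluations produce each batch of samples within total variation $1/(200mT)$. A union bound over clients and rounds finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $m_1:=\lceil m/2\rceil$ and $m_2:=\lfloor m/2\rfloor$. Give $m_1$ clients the loss $(m_2/m_1)f_1$, and give the others $f_2$. By Lemma~\ref{lem:opt}, the minimizer is $x^*$. Since $m_2/m_1\geq1/2$, the losses have common curvature bounds with ratio at most $2(144k^2+1)\leq\kappa$. A fixed rescaling of values and arguments gives Assumption~\ref{ass} with $\|w^*\|=R$. We work in the unscaled variables.

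Choose $(e_1,\ldots,e_n)$ uniformly among orthonormal frames, and fix the seed of the algorithm. We define a \emph{simulated run}. In round $\ell$, a client of type $i$ receives answers computed from $f_i^s$, where $s$ is the unique element of $I_i\cap\{\ell-1,\ell\}$. By induction, all data at the start of round $\ell$ depend only on $e_1,\ldots,e_{\ell-1}$. Every point returned to this client during the round then depends only on $e_1,\ldots,e_s$, however adaptive its calls are. The output depends only on $e_1,\ldots,e_T$.

Condition on $e_1,\ldots,e_s$, and let $x$ be a fixed vector. If $P_sx=0$, then $x$ is $s$-generic. Otherwise, for $j>s$, the ratio $x_j/\|P_nx\|$ is distributed as $N/\chi$. Here $N$ is standard normal, and $\chi^2$ is an independent chi-squared variable with $d-n\geq d/2$ degrees of freedom. Therefore
\begin{equation}\label{tail}
\mathbb P\big(|x_j|>\rho\|P_nx\|\big)\leq2\E e^{-\rho^2\chi^2/2}=2(1+\rho^2)^{-(d-n)/2}\leq2e^{-d/(128k^2)}\leq\frac2{(mKd)^3}.
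\end{equation}
The same bound holds with $e_j$ replaced by any fixed unit combination of $e_{s+1},\ldots,e_n$.

Let $u:=P_Tx^*/\|P_Tx^*\|$. Apply \eqref{tail} at most $mKTn+1$ times. With probability at least $1-1/d$, every point returned in the simulated run is $s$-generic for its own $s$, and the output satisfies $|\ip u{\widehat w}|\leq\rho\|P_n\widehat w\|$.

On this event, the simulated run is the true run. Indeed, the point $p$ in \eqref{call} is characterized by $-\nabla F_i(p)\in\partial r(p)$. By Lemma~\ref{lem:hide}, the true and simulated losses have the same value and gradient at $p$. So the answers agree, call by call.

Finally, let $D:=\|\widehat w-x^*\|$. Since $P_nx^*=0$, we have $\|P_n\widehat w\|\leq D$. Hence
\[
\|P_Tx^*\|=\ip u{x^*}\leq(1+\rho)D\leq\tfrac98D .
\]
On the other hand, $\|x^*\|^2\leq q^2/(1-q^2)$ and $q^{2k}\leq e^{-2}$, so
\[
\|P_Tx^*\|^2\geq\sum_{j=T+1}^{T+k}q^{2j}\geq(1-e^{-2})\,q^{2T}\|x^*\|^2 .
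\]
Thus $D\geq q^T\|x^*\|/2$. Averaging over the seed shows that some fixed frame gives this bound with probability at least $1-1/d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ipm}}\label{app:ipm}

\begin{proof}
The notation of this proof is independent of the preceding ones. Let $k$ be a large integer, and let $1\leq B\leq k$. We construct a $Ck^2$-self-concordant barrier on which accuracy $k^{-20B}$ requires $kB$ iterations.

\medskip\noindent\textbf{Part 1: The construction.}
Fix a smooth function $\zeta:\R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Fix a smooth even function $\phi$ with $\phi(0)=0$ and $0<\phi''\leq1$, such that $\phi''(t)=1$ for $|t|\leq1$ and $\phi''(t)=t^{-2}$ for $|t|\geq2$. Then $\phi(t)\leq3|t|$ and $|\phi'''|\leq C(\phi'')^{3/2}$.

We first describe one block, with variables $x\in\R^n$ and $u>0$. Take orthonormal vectors $e_1,\ldots,e_k\in\R^n$. Put $x_j:=\ip{e_j}x$ for $j\in[k]$, and let $x_\perp$ be the component of $x$ orthogonal to them. Set $x_0:=k$ and $x^\circ:=k\sum_je_j$. Define
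\[
\Theta(z):=\sum_{j=1}^k\phi(z_j)+\frac12\|z_\perp\|^2,\qquad\theta:=6k^2 .
\]
The function $\Theta$ is convex and nonnegative, with $\Theta(0)=0$, $\|\nabla\Theta(z)\|\leq\|z\|$ and $\Theta(x^\circ)\leq3k^2$. Write $\Phi(z):=-\log(1-\|z\|^2)$ for a scalar or vector $z$. We use four kinds of terms:
\begin{align*}
&\text{links:}&L_j&:=\Phi\Big(\frac{x_{j-1}-x_j}u\Big),\ j\in[k],&
&\text{ball:}&U&:=\Phi\Big(\frac x{k^2}\Big),\\
&\text{wall:}&W&:=-\theta\log\Big(1-\frac1\theta\,\Theta\Big(\frac x{1+u}\Big)\Big),&
&\text{pin:}&P&:=\Phi\Big(\frac{x-x^\circ}{k^3u}\Big).
\end{align*}
The function of the block is
\[
\Psi(x,u):=\sum_{j=1}^k\Big(1-\zeta\Big(\frac{x_{j-1}}u\Big)\zeta\Big(\frac{x_j}u\Big)\Big)L_j+AW+U+\zeta(u)P .
\]
Now take $B$ blocks $x^1,\ldots,x^B$, each with its own frame and function $\Psi_b$. Add a scalar variable $h\in(0,1)$, which is also the objective. Set
\[
u_b:=k^{20b}h,\qquad\psi:=\sum_{b=1}^B\Psi_b(x^b,u_b)-Mk^2\log\big(h(1-h)\big).
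\]
We choose a large universal constant $A\geq1$, then a large universal constant $M$, and then require $k$ to be large.

Let $\K$ be the set where $0<h<1$ and all the logarithms above have positive arguments. It is bounded, open and convex; for the wall, the constraint reads $x\in(1+u)\{\Theta<\theta\}$. For every $h\in(0,1)$, the set contains the point whose blocks equal their vectors $x^\circ$. Thus $\inf_\K h=0$.

All terms of $\psi$ are nonnegative. A link has coefficient $1$ whenever $|x_{j-1}-x_j|>u/2$. The argument of the pin has norm at most $16/k$ when $u\geq1/8$, and the pin has coefficient $1$ otherwise. Hence $\psi$ tends to infinity at the boundary of $\K$.

At a given point, call a block \emph{dormant} if $u\geq k^{10}$, \emph{finished} if $u<k^{-10}$, and \emph{active} otherwise. At most one block is active. In a dormant block, $\|x\|<k^2$ implies all the other constraints. Moreover, the coefficients of the links and the pin vanish locally, and $\Theta(z)=\|z\|^2/2$ near $z=x/(1+u)$. So the function of a dormant block does not depend on its frame. At $h=1/2$ all blocks are dormant, and the minimizer of $\psi$ is $z_0=(0,\ldots,0,1/2)$.

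\medskip\noindent\textbf{Part 2: Self-concordance.}
Fix a point of $\K$ and a line through it. Dots denote derivatives along the line. Put $a:=\dot h/h$, which equals $\dot u/u$ in every block.

Each link, ball, wall or pin has the form $H(z)$, where $z$ is an affine function of $x$ divided by $r\in\{1,u,1+u\}$. Put $v:=\dot z$ and $\alpha:=\dot r/r$, so that $|\alpha|\leq|a|$. Write $H_i:=D^iH(z)[v,\ldots,v]$. The second and third derivatives of $z$ are $-2\alpha v$ and $6\alpha^2v$. Hence the first three derivatives of the term are
\begin{equation}\label{persp}
H_1,\qquad H_2-2\alpha H_1,\qquad H_3-6\alpha H_2+6\alpha^2H_1 .
\end{equation}
For $H=\Phi$, the standard barrier of the unit ball, we have $H_2\geq2\|v\|^2$, $H_1^2\leq H_2$ and $|H_3|\leq2H_2^{3/2}$. For the wall, put $\lambda:=(1-\Theta/\theta)^{-1}\geq1$. Then
\[
H_1=\lambda\Theta_1,\qquad H_2=\lambda\Theta_2+\frac{H_1^2}\theta,\qquad H_3=\lambda\Theta_3+\frac{3\lambda\Theta_2H_1}\theta+\frac{2H_1^3}{\theta^2}.
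\]
Since $|\Theta_3|\leq C\Theta_2^{3/2}$, we obtain $H_2\geq\Theta_2$, $H_1^2\leq\theta H_2$ and $|H_3|\leq CH_2^{3/2}$. For a dormant wall, $\|z\|\leq k^{-8}$, which gives the stronger bound $H_1^2\leq H_2$.

We split $\psi$ into the term in $h$ alone, the \emph{main terms}, and remainders. The main terms are all balls, the links $L_j$ of non-dormant blocks, the pins with $u<1/8$, and the walls of unfinished blocks. A main term has weight $w_H=A$ if it is a wall, and $w_H=1$ otherwise. Define
\[
S:=\sum_{\rm main}w_HH_2+Mk^2\Big(\frac{\dot h^2}{h^2}+\frac{\dot h^2}{(1-h)^2}\Big).
\]
In particular, $a^2\leq S/(Mk^2)$. There are at most $k^2$ links, $2k$ balls and pins, $k$ dormant walls and one active wall. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{\rm main}w_H|H_1|\leq\sqrt{(k^2+2k+Ak+6Ak^2)S}\leq k\sqrt{10AS}.
\]
Let $\psi_0$ be the sum of the weighted main terms and the term in $h$. By \eqref{persp},
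\begin{equation}\label{main}
|\psi_0'|\leq Ck\sqrt S,\qquad\psi_0''\geq\big(1-2\sqrt{10A/M}\big)S,\qquad|\psi_0'''|\leq CS^{3/2}.
\end{equation}
There are three kinds of remainders.

\emph{(i) Cutoffs of links.} These are the terms $-\zeta(x_{j-1}/u)\zeta(x_j/u)L_j$ in non-dormant blocks. Each is a fixed smooth function of $(x_{j-1},x_j)/u$, supported in $[-1/4,1/4]^2$. The link constraints give $x_j>k-ku$. So $u>1/2$ on the support, and the block is active. By \eqref{persp}, the $i$th derivative of this term, for $i=1,2,3$, is at most $Cs_j^i$ in absolute value, where
\[
s_j:=\frac{|\dot x_{j-1}|+|\dot x_j|}u+|a| .
\]
Let $v$ be the velocity in the wall of this block. If $j\in[k]$ and $|x_j|\leq u/4$, then $\phi''(x_j/(1+u))=1$ and $|\dot x_j|/u\leq3(|v_j|+|a|)$. The sum of $v_j^2$ over these indices is at most $\Theta_2\leq S/A$. Also $\dot x_0=0$. Summing over the cutoffs whose support contains the point, we obtain
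\[
\sum_js_j^2\leq C\Big(\frac SA+ka^2\Big)\leq C\Big(\frac1A+\frac1M\Big)S,
\]
with $C$ independent of $A$ and $M$. The first three derivatives of the sum of the cutoffs are thus bounded by $C\sqrt{kS}$, $C(1/A+1/M)S$ and $CS^{3/2}$.

\emph{(ii) A pin with $1/8\leq u\leq1/4$.} There is at most one such term. It equals $\zeta(u)\Phi(y/u)$, where $y:=(x-x^\circ)/k^3$ has norm at most $1/16$. Its $i$th derivative is bounded by $C(\|\dot y\|+|\dot u|)^i$. The ball gives $\|\dot x\|\leq k^2\sqrt S$, so this bound is at most $C(\sqrt S/k)^i$.

\emph{(iii) Walls of finished blocks.} Here the pin is a main term. It gives $\|x-x^\circ\|\leq k^{-7}$ and $\|\dot x\|\leq2k^3u\sqrt S$. For the wall, it follows that $\Theta(x/(1+u))\leq\Theta(x)\leq4k^2$, so $\lambda\leq3$. Its velocity satisfies
\[
\|v\|\leq\|\dot x\|+k^2u|a|\leq3k^{-7}\sqrt S .
\]
Therefore $|H_1|\leq3k^2\|v\|\leq9k^{-5}\sqrt S$ and $H_2\leq Ck^{-10}S$. By \eqref{persp}, the $i$th derivative of the sum of these weighted walls is bounded by $CAk^{-4}S^{i/2}$.

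With our choices of $A$, $M$ and $k$, these three estimates and \eqref{main} give
\[
|\psi'|\leq Ck\sqrt S,\qquad\psi''\geq S/2,\qquad|\psi'''|\leq CS^{3/2}.
\]
So a universal multiple of $\psi$ is a $Ck^2$-self-concordant barrier for $\K$.

\medskip\noindent\textbf{Part 3: The information in one query.}
List the $kB$ frame vectors block by block. For $0\leq s<kB$, call a point \emph{$s$-generic} if every vector $e$ after the first $s$ satisfies $|\ip ex|\leq\|x\|/(32k^2)$, where $x$ is the block to which $e$ belongs. We give a rule that answers every $s$-generic query using only the first $s+1$ vectors. Write $s=(b-1)k+t$ with $0\leq t<k$.

If $h\notin(0,1)$, or if some block has norm at least $k^2$, the answer is ``outside''. Otherwise, all coordinates after the first $s$ are smaller than $1/32$ in absolute value. In particular, $|x_k|<1/32$ in block $b$, while the links require $x_k>k-ku_b$. Hence
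\begin{equation}\label{feas}
\text{every $s$-generic point of $\K$ satisfies }u_b>1/2 .
\end{equation}
If $u_b\leq1/2$, the answer is again ``outside''.

Suppose that $u_b>1/2$. All later blocks are dormant, so they do not depend on their frames. The frames of all earlier blocks are known. In block $b$, the following statements hold in a neighborhood of the query.
\begin{itemize}[leftmargin=17pt]
\item The pin constraint is satisfied, and the pin has coefficient zero.
\item For $j\geq t+2$, both $|x_{j-1}|$ and $|x_j|$ are below $u_b/8$. So link $j$ is satisfied and has coefficient zero.
\item For $j\geq t+2$, the wall has $\phi(z_j)=z_j^2/2$. These terms combine with $\|z_\perp\|^2/2$ to give $(\|z\|^2-\sum_{j\leq t+1}z_j^2)/2$.
\end{itemize}
Thus membership in $\K$, the value of $\psi$ and all its derivatives can be computed from the first $s+1$ vectors.

\medskip\noindent\textbf{Part 4: The number of iterations.}
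Choose the $B$ frames independently and uniformly. Fix the seed of an algorithm that uses $T<kB$ iterations. Simulate it by answering the queries of iteration $s+1$ with the rule of Part 3 for $s$. By induction, these queries depend only on the first $s$ vectors, and the output depends only on the first $T$.

Given the first $s$ vectors, each later vector is uniform on the unit sphere of a subspace of dimension at least $n-k$. A fixed point therefore fails to be $s$-generic with probability at most $2k^2\exp(-(n-k)/(2048k^4))$. Take $n=\lceil Ck^4\log(kK)\rceil$. With probability at least $0.9$, all of the at most $Kk^2$ queries are generic for their own $s$, and the output is $T$-generic.

On this event, the simulation is the true run. By \eqref{feas}, the output either lies outside $\K$ or has $h>k^{-20B}/2$. Since $h(z_0)=1/2$ and $\inf_\K h=0$, it is not an $\eps$-solution for any $\eps\leq k^{-20B}$. Averaging over the seed yields fixed frames for which this holds with probability at least $0.9$.

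Finally, take $k=\lfloor c\sqrt\nu\rfloor$ with $c\leq1$ small enough that the barrier parameter is at most $\nu$, and set
\[
B:=\min\Big\{k,\ \Big\lfloor\frac{\log(1/\eps)}{20\log k}\Big\rfloor\Big\}.
\]
Then $\eps\leq k^{-20B}$. The assumed range of $\eps$ gives $B\geq1$ and $kB\geq c\sqrt\nu\log(1/\eps)/\log\nu$. The dimension is $nB+1=O(\nu^{5/2}\log(\nu K))$.
\end{proof}

\end{document}
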